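# A Short Convergence Proof for the Symmetric FBF Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gibali and Shehu proved that their reflected forward–backward–forward (FBF) method converges weakly to a zero of the sum of a maximal monotone operator and a monotone Lipschitz operator on a real Hilbert space, provided that a zero exists. We give a short proof of this theorem. The new iterate and the new reflected point lie on a common segment, which makes the larger of their distances to a solution eventually nonincreasing. The proof allows any relaxation parameters in $[\alpha,1/2]$ with $\alpha>0$, whereas the original theorem requires them to be nondecreasing and bounded away from $1/2$. Under strong monotonicity, the same estimate gives linear convergence.

**Keywords:** monotone inclusion; Tseng's method; reflection; convex combination; weak convergence; linear convergence

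## 1. Introduction

This note concerns the convergence of a reflected splitting method for monotone inclusions. Let $H$ be a real Hilbert space, let $B:H\to2^H$ be maximal monotone, and let $A:H\to H$ be monotone and $L$-Lipschitz. The problem is to find $x\in H$ with

$$0\in(A+B)x. \tag{1}$$

Write $J^B_\lambda=(I+\lambda B)^{-1}$. Tseng's FBF method [1] moves from a point $w_n$ to the point $u_n$ given by

$$y_n=J^B_{\lambda_n}(w_n-\lambda_nAw_n),\qquad u_n=y_n-\lambda_n(Ay_n-Aw_n). \tag{2}$$

Gibali and Shehu [2] apply (2) at a reflected point, with self-adaptive step sizes, and then relax:

$$w_n=2x_n-x_{n-1},\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n. \tag{3}$$

Their main result ([2], Theorem 1) states that $\{x_n\}$ converges weakly to a solution of (1), provided that one exists and that

$$0<\alpha\le\alpha_n\le\alpha_{n+1}\le\frac1{2+\delta}\quad\text{for some }\delta>0. \tag{4}$$

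Their proof expands $\|w_n-p\|^2$ for a solution $p$, which produces the negative term $-\|x_{n-1}-p\|^2$. This term is absorbed into the energy

$$\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+2\alpha_n\|x_n-x_{n-1}\|^2. \tag{5}$$

They show that (5) is nonincreasing, bound it below by a geometric series argument, and deduce that $\sum\|x_{n+1}-x_n\|^2<\infty$. The convergence of $\|x_n-p\|$ then comes from a lemma on second-order difference inequalities [3,4].

Boţ, Sedlmayer and Vuong [5] follow the same plan for a different relaxed inertial FBF method. Reflected iterations for nonexpansive maps are studied in [6,7]. The closest general result known to us is due to Cortild and Peypouquet ([8], Theorem 2.1), who treat families of quasi-nonexpansive maps and allow errors. They too work with the differences $\|x_n-p\|^2-\|x_{n-1}-p\|^2$ and with square-summability of the steps. For the scheme (3), their hypotheses again require $\{\alpha_n\}$ to be nondecreasing and bounded away from $1/2$.

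The contributions of this note are as follows.

1. We prove the theorem of Gibali and Shehu without the energy (5) and without any second-order difference inequality. The reflection is handled by the convexity of $\|\cdot\|^2$.
2. The proof needs only $0<\alpha\le\alpha_n\le1/2$. It applies equally to $w_n=x_n+\theta(x_n-x_{n-1})$ for any $\theta\ge0$, when $0<\alpha\le\alpha_n\le1/(1+\theta)$.
3. If $A$ is also strongly monotone, the same estimate gives linear convergence throughout this parameter range. This contains the other two theorems of [2].

### Reflections and Convex Combinations

The idea is to express the reflected point through $x_n$ and $u_n$, instead of through two consecutive iterates. By (3),

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n,\qquad w_{n+1}=(1-2\alpha_n)x_n+2\alpha_nu_n. \tag{6}$$

If $\alpha_n\le1/2$, no coefficient in (6) is negative. Moreover, for large $n$, Tseng's step from $w_n$ to $u_n$ does not increase the distance to a solution $p$. A ball centred at $p$ that contains $x_n$ and $w_n$ therefore contains $u_n$, and so it contains $x_{n+1}$ and $w_{n+1}$. The proof follows the radius of the smallest such ball.

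Rewriting a scheme as convex combinations in order to control a maximum of norms is a familiar device in the stability theory of time-stepping methods [9–11]. Also, (3) says that $x_n=(x_{n-1}+w_n)/2$ is a running average, of the kind used by Mann [12] and in Malitsky's golden ratio algorithm [13]. We are not aware of an earlier convergence proof for (3) along these lines.

Section 2 contains two classical lemmas, with proofs. Section 3 proves the convergence theorems, and Section 4 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence.

**Definition 1.** An operator $M:H\to2^H$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ whenever $v\in My$ and $v'\in My'$. It is *$\eta$-strongly monotone*, where $\eta>0$, if this holds with $\eta\|y-y'\|^2$ in place of $0$. It is *maximal monotone* if it is monotone and has no proper monotone extension.

For maximal monotone $B$ and $\lambda>0$, the resolvent $J^B_\lambda$ is a single-valued nonexpansive map defined on all of $H$ (Minty's theorem; see [14]). This fact is already needed to define (2), and it is the only result on monotone operators that we use without proof.

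**Lemma 1** (Opial [15]). *Let $S\subset H$ be nonempty. Suppose that $\|w_n-p\|$ converges for each $p\in S$, and that all weak sequential cluster points of $\{w_n\}$ belong to $S$. Then $w_n\rightharpoonup z$ for some $z\in S$.*

**Proof.** The sequence is bounded, so it suffices to show that any two weak sequential cluster points $z,z'$ coincide. Both lie in $S$, so

$$2\langle w_n,z-z'\rangle=\|w_n-z'\|^2-\|w_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Passing to the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. $\square$

**Lemma 2** (see [14]). *Let $A$ and $B$ be as in (1). If $v_n\in(A+B)y_n$, $\|v_n\|\to0$ and $y_n\rightharpoonup z$, then $0\in(A+B)z$.*

**Proof.** Fix $t\in(0,1/L)$. The contraction $q\mapsto J^B_t(z-tAq)$ has a fixed point $q$, and this point satisfies $(z-q)/t\in(A+B)q$. Since $A+B$ is monotone, $\langle tv_n-(z-q),\,y_n-q\rangle\ge0$. In the limit, $-\|z-q\|^2\ge0$. Hence $q=z$ and $0\in(A+B)z$. $\square$

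## 3. Our Results

We allow a general extrapolation parameter $\theta$, so that one argument covers both algorithms of [2].

**Assumption 1.**

- (a) $B:H\to2^H$ is maximal monotone, and $A:H\to H$ is monotone and $L$-Lipschitz with $L>0$.
- (b) $S:=(A+B)^{-1}(0)\neq\emptyset$.
- (c) $\theta\ge0$ and $0<\alpha\le\alpha_n\le1/(1+\theta)$ for all $n$.

**Algorithm 1.** Take any $x_0,x_1\in H$. For $n\ge1$, set

$$\begin{cases}
w_n=x_n+\theta(x_n-x_{n-1}),\\
y_n=J^B_{\lambda_n}(w_n-\lambda_nAw_n),\\
u_n=y_n-\lambda_n(Ay_n-Aw_n),\\
x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n.
\end{cases} \tag{7}$$

The step sizes are either *prescribed*, with $0<a\le\lambda_n\le b<1/L$, or *adaptive*, with $\lambda_1>0$, $\mu\in(0,1)$ and

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\},&Aw_n\ne Ay_n,\\[2mm] \lambda_n,&Aw_n=Ay_n.\end{cases} \tag{8}$$

**Remark 1.**

1. Algorithm 1 of [2] is the adaptive case with $\theta=1$, and then (4) implies Assumption 1(c). That algorithm stops if $w_n=y_n$, in which case $w_n\in S$ by the definition of the resolvent. We omit the stopping test, since the proofs do not need it.

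2. Under either step-size rule, there are $a>0$, $\rho\in(0,1)$ and $N\ge1$ such that

   $$\lambda_n\ge a,\qquad\|u_n-y_n\|=\lambda_n\|Aw_n-Ay_n\|\le\rho\|w_n-y_n\|\qquad(n\ge N). \tag{9}$$

   For prescribed steps, take $\rho=bL$ and $N=1$. Adaptive steps are nonincreasing and at least $a:=\min\{\lambda_1,\mu/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. Since (8) gives $\lambda_{n+1}\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$, any $\rho\in(\mu,1)$ works for $N$ large enough.

The first inequality in the next lemma is Tseng's [1]. The second replaces the energy (5).

**Lemma 3.** *Under Assumption 1, let $p\in S$ and put*

$$r_n:=\max\{\|x_n-p\|^2,\ \|w_n-p\|^2\}.$$

*Then, for all $n\ge N$,*

$$\|u_n-p\|^2\le\|w_n-p\|^2-(1-\rho^2)\|w_n-y_n\|^2, \tag{10}$$

$$r_{n+1}\le(1-\alpha)r_n+\alpha\|u_n-p\|^2. \tag{11}$$

**Proof.** The definition of $y_n$ means that $(w_n-y_n)/\lambda_n-Aw_n\in By_n$. Adding $Ay_n$ gives

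$$v_n:=\frac{w_n-u_n}{\lambda_n}\in(A+B)y_n. \tag{12}$$

Expanding $\|u_n-p\|^2$ and $\|w_n-p\|^2$ around $y_n$, we find

$$\|u_n-p\|^2-\|w_n-p\|^2=\|u_n-y_n\|^2-\|w_n-y_n\|^2-2\lambda_n\langle v_n,y_n-p\rangle. \tag{13}$$

The inner product is nonnegative, because $A+B$ is monotone and $0\in(A+B)p$. Thus (10) follows from (9). In particular, $\|u_n-p\|^2\le r_n$.

By (7),

$$x_{n+1}=x_n+\alpha_n(u_n-x_n),\qquad w_{n+1}=x_n+(1+\theta)\alpha_n(u_n-x_n). \tag{14}$$

By Assumption 1(c), each of these two points has the form $(1-t)x_n+tu_n$ with $t\in[\alpha,1]$. For such $t$, the convexity of $\|\cdot\|^2$ and the bound $\|u_n-p\|^2\le r_n$ give

$$\|(1-t)x_n+tu_n-p\|^2\le(1-t)r_n+t\|u_n-p\|^2\le(1-\alpha)r_n+\alpha\|u_n-p\|^2. \tag{15}$$

This proves (11). $\square$

**Theorem 1.** *Under Assumption 1, the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a solution of (1).*

**Proof.** Let $p\in S$. By (10) and (11), for $n\ge N$,

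$$\big(r_n-\|w_n-p\|^2\big)+(1-\rho^2)\|w_n-y_n\|^2\ \le\ r_n-\|u_n-p\|^2\ \le\ \frac{r_n-r_{n+1}}{\alpha}. \tag{16}$$

Both summands on the left are nonnegative. Hence $\{r_n\}_{n\ge N}$ is nonincreasing, so it converges, and both summands tend to $0$. It follows that $\{x_n\}$ is bounded, that $\|w_n-p\|$ converges, and that $\|w_n-y_n\|\to0$.

By (9) and (12), $\|v_n\|\le2\|w_n-y_n\|/a\to0$. A weakly convergent subsequence of $\{w_n\}$ has the same weak limit as the corresponding subsequence of $\{y_n\}$, and this limit lies in $S$ by Lemma 2. Since $p\in S$ was arbitrary, Lemma 1 gives $w_n\rightharpoonup z$ for some $z\in S$.

Finally, the definition of $w_n$ can be written as

$$(1+\theta)(x_n-z)=\theta(x_{n-1}-z)+(w_n-z).$$

For any $h\in H$, the finite number $\ell:=\limsup_n|\langle x_n-z,h\rangle|$ therefore satisfies $(1+\theta)\ell\le\theta\ell$. So $\ell=0$, and $x_n\rightharpoonup z$. $\square$

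By Remark 1, this proves ([2], Theorem 1) in full. To obtain a rate under strong monotonicity, we keep the inner product in (13).

**Theorem 2.** *Let Assumption 1 hold, and let $A$ be $\eta$-strongly monotone. With $a,\rho,N$ as in (9), put $\sigma:=\min\{1-\rho^2,2a\eta\}$. Then (1) has a unique solution $p$, and Algorithm 1 satisfies*

$$\|x_n-p\|^2\le\Big(1-\frac{\alpha\sigma}{2}\Big)^{n-N}\max\{\|x_N-p\|^2,\|w_N-p\|^2\}\qquad(n\ge N).$$

**Proof.** The operator $A+B$ is $\eta$-strongly monotone. Hence $S$ consists of one point $p$, and (12) gives $\langle v_n,y_n-p\rangle\ge\eta\|y_n-p\|^2$. By (9) and (13), for $n\ge N$,

$$\|u_n-p\|^2\le\|w_n-p\|^2-\sigma\big(\|w_n-y_n\|^2+\|y_n-p\|^2\big)\le\Big(1-\frac\sigma2\Big)\|w_n-p\|^2\le\Big(1-\frac\sigma2\Big)r_n.$$

Substituting this in (11) yields $r_{n+1}\le(1-\alpha\sigma/2)r_n$, and the claim follows by induction. $\square$

**Remark 2.** The bound $1/(1+\theta)$ in Assumption 1(c) cannot be replaced by a larger one that is independent of $\mu$. Cortild and Peypouquet ([8], Section 3.2) tested this threshold numerically for nonexpansive maps, using planar rotations. Rotations also give an exact example for Algorithm 1.

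Let $\alpha_n\equiv\alpha>1/(1+\theta)$. On $H=\mathbb C$, regarded as a real Hilbert space, take $Ax=ix$ and $Bx=ix/\mu^2$. Parts (a) and (b) of Assumption 1 hold, with $S=\{0\}$. If $\lambda_1=\mu$, then (8) gives $\lambda_n\equiv\mu$, and (7) gives $y_n=-i\mu w_n$ and $u_n=-\mu^2w_n$. Thus $\{x_n\}$ obeys a linear recurrence with characteristic polynomial

$$P(s)=s^2-\big(1-\alpha-\alpha\mu^2(1+\theta)\big)s-\alpha\mu^2\theta.$$

For $\mu$ close to $1$, we have $P(-1)=2-\alpha-\alpha\mu^2(1+2\theta)<0$, so $P$ has a real root $s<-1$. The starting points $x_0=1$ and $x_1=s$ then produce the unbounded sequence $x_n=s^n$.

We close this section by comparing the results with earlier work.

**Remark 3.**

(a) The step-size bound (9), Tseng's inequality (10) and Lemmas 1 and 2 are standard, and they are also used for the FBF method without reflection. The simplification lies in the treatment of the reflection. Formulas (14)–(16) and the last paragraph of the proof of Theorem 1 replace formulas (22)–(42) of [2], together with the lemma from [4] on which they rely.

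(b) For adaptive steps and $\theta=1$, Theorem 2 improves the strong convergence in ([2], Theorem 2) to linear convergence. For prescribed steps, ([2], Theorem 3) assumes $\alpha_n\equiv\alpha\in(0,1/2)$ and $0\le\theta<\sigma/(2-\sigma)$, and obtains the factor $1-\alpha\sigma/2+\alpha\theta(1-\sigma/2)$. These parameters satisfy Assumption 1(c). The factor in Theorem 2 is the same for $\theta=0$ and smaller for $\theta>0$.

(c) The results of [8] cover general quasi-nonexpansive maps, other forms of inertia, and errors. We do not reprove them in that generality. In particular, (16) uses the term $(1-\rho^2)\|w_n-y_n\|^2$ supplied by Tseng's step.

## 4. Conclusions

When $\alpha_n\le1/2$, the reflected point $w_{n+1}$ of the symmetric FBF method is a convex combination of $x_n$ and the FBF point $u_n$. This observation reduces the weak convergence theorem of Gibali and Shehu to the first-order inequality (11) and the classical analysis of Tseng's method. It also shows that relaxation parameters bounded away from zero need not be monotone and may reach $1/2$, and it gives a linear rate when $A$ is strongly monotone. The argument does not directly cover schemes such as that of [5], which relax from $w_n$ instead of $x_n$, because (14) fails for them.
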